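# Mean Square Convergence Beyond First Order for Higher Degree Symmetric Interior Penalty Methods with Randomly Placed State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the symmetric interior penalty method of Brenner, Gedicke and Sung for an elliptic optimal control problem with pointwise state constraints. The domain is a Lipschitz polygon or polyhedron in $\mathbb R^n$ ($n=2,3$), the meshes are quasi-uniform, the degree is $k\ge2$, and the obstacle lies in $W^{3,p}$ ($p>n$) and is inactive on the boundary. The $L_2$ errors of the control and the state are then $O(h)$, and on certain uniform meshes the control error is no smaller.

This barrier disappears if the constraint is imposed at random points, obtained either by deforming the mesh or by drawing one point in each element. The discrete problem keeps its box constraints, and the root mean square error is $o(h)$. If the control is locally in $H^{1+s}$ and the obstacle locally in $H^{3+s}$, $0<s<1/2$, this error is $O(h^{n(1+s)/(n+s)}+h^{2\alpha})$, where $\alpha>1/2$ is the index of elliptic regularity. Nothing is assumed about the shape of the active set. For the second rule, the limiting exponents $6/5$ and $9/7$ are sharp.

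**Keywords:** Elliptic Optimal Control, Pointwise State Constraints, Symmetric Interior Penalty Methods, Random Meshes

**MSC 2010:** 49J40, 49M41, 65K15, 65N30

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ ($n=2,3$) be a bounded polygon or polyhedron with Lipschitz boundary. Given $y_d\in L_2(\Omega)$, $g\in H^4(\Omega)$ and $\beta>0$, we seek (cf. [11]) the minimizer $(\bar y,\bar u)$ of
$$\tfrac12\big[\|y-y_d\|^2+\beta\|u\|^2\big]\quad\text{subject to}\quad-\Delta y=u,\quad y|_{\partial\Omega}=g,\quad y\le\psi. \tag{1.1}$$
Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L_2(\Omega)$. Our standing assumption on the obstacle is
$$\psi\in W^{3,p}(\Omega)\ \text{ for some }p>n,\qquad \psi>g\ \text{ on }\partial\Omega. \tag{1.2}$$
The space $\mathring E=\{z\in H^1_0(\Omega):\Delta z\in L_2(\Omega)\}$ embeds in $H^{1+\alpha}(\Omega)\subset C(\bar\Omega)$ for some $\alpha\in(1/2,1]$ (cf. [14]). Substituting $u=-\Delta y$ turns (1.1) into an obstacle problem on $g+\mathring E$.

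Brenner, Gedicke and Sung [5] discretized this obstacle problem by a symmetric interior penalty (SIP) method of degree $k$, with the constraint imposed at the vertices. For $n=2$ they proved the error bound
$$C\big((1+|\ln h|)^{1/2}h+h^\tau\big), \tag{1.3}$$
where $\tau=\alpha$ for quasi-uniform meshes and $\tau=1$ for graded meshes. They also obtained $O(h^{3/2-\epsilon})$ for $k=2$ and $\tau=1$, provided that the active set has a smooth boundary and the data and state are piecewise $H^4$. They left $n=3$ open, because an interior maximum norm estimate was missing. Related methods are analyzed in [6, 8, 19], and almost first order estimates for control-based discretizations are given in [12, 20].

Our goal is to pass first order without any hypothesis on the geometry of the active set. We know of no earlier estimate of this kind. The following results hold under (1.2) for $n=2,3$ on quasi-uniform meshes, and also on graded meshes if $n=2$. They concern the $L_2$ errors of the control and the state, and the interior energy and maximum norm errors of the state.

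- For any choice of constraint points, at least one per element, the error is $O(h)$ if $k\ge2$ and $O(h|\ln h|^{1/2})$ if $k=1$ (Theorem 5.3). With vertex constraints and $k\ge2$, the order one is attained on certain uniform meshes (Theorem 6.1).
- Our main result, Theorem 5.4, treats $k\ge2$ and random constraint points. It covers the unchanged method of [5] on a randomly deformed quasi-uniform mesh. The root mean square error is always $o(h)$. If $\bar u\in H^{1+s}_{\rm loc}$ and $\psi\in H^{3+s}_{\rm loc}$ with $0<s<1/2$, it is $O(h^{n(1+s)/(n+s)}+h^{2\tau})$.
- Under the same regularity and for $k\ge2$, the error is $O(h^{1+s}+h^{2\tau})$ if the constraint is imposed everywhere (Theorem 5.5).

For example, on an L-shaped domain without grading, (1.3) gives order $2/3-\epsilon$. Theorem 5.4 gives order $6/5-\epsilon$ if the regularity assumption holds for all $s<1/2$.

The reason for the gain is that the Hessian of $\psi-\bar y$ has rank at most one almost everywhere with respect to the Lagrange multiplier. The gap $\psi-\bar y$ is therefore very small on thin slabs. A regular grid can miss these slabs, but random points rarely do.

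The discrete problem and the operators $R_h$ and $E_h$ come from [5, 8]. The degeneracy of the Hessian in the plane goes back to Caffarelli and Friedman [9]. Random constraints are a familiar device in convex programming [10], and hitting thin sets by random points is the idea behind $\varepsilon$-nets [17]. Our interior estimates descend from [21, 22]; for pointwise estimates of SIP methods see [7, 13, 18]. We prove them by an iteration over scales in the spirit of [1].

Section 2 describes the continuous and discrete problems, and Section 3 develops the tools. Sections 4 and 5 contain the abstract and concrete error estimates. Lower bounds follow in Section 6 and concluding remarks in Section 7.

The constants $C,c>0$ never depend on $h$ or on the random outcome, and $h$ is always taken sufficiently small.

## 2 Continuous and Discrete Problems

### 2.1 The Continuous Problem

Let $w=\psi-\bar y\ge0$. The active set $\mathscr A=\{w=0\}$ is a compact subset of $\Omega$. We use the following known facts (cf. [5, Section 2.1], [8], and [12, 16]). The optimal state is characterized by feasibility and the existence of a finite measure $\mu\ge0$, supported in $\mathscr A$, such that
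$$(\bar y-y_d,z)+\beta(\Delta\bar y,\Delta z)=-\int z\,d\mu\qquad\text{for all }z\in\mathring E. \tag{2.1}$$
Moreover,
$$\bar u=-\Delta\bar y\in H^1_0(\Omega),\qquad \bar y\in H^3_{\rm loc}(\Omega)\cap W^{2,\infty}_{\rm loc}(\Omega),\qquad\mu\in H^{-1}(\Omega). \tag{2.2}$$

Throughout, $s\in[0,1/2)$ is a number for which
$$\bar u\in H^{1+s}_{\rm loc}(\Omega)\quad\text{and}\quad\psi\in H^{3+s}_{\rm loc}(\Omega). \tag{2.3}$$
The value $s=0$ is always allowed. Since $\mu=y_d-\bar y+\beta\Delta\bar u$, condition (2.3) implies $\bar y\in H^{3+s}_{\rm loc}(\Omega)$ and $\mu\in H^{s-1}(\mathbb R^n)$.

**Remark 2.1.** Suppose $\psi\in H^4_{\rm loc}(\Omega)$ and $\mu$ is the sum of an $L_2$ function and finitely many $L_2$ densities on Lipschitz hypersurfaces. Then (2.3) holds for every $s<1/2$ by the trace theorem.

### 2.2 The Discrete Problem

Let $\mathcal T_h$ be a shape regular triangulation by closed simplices of diameter at most $h$. Either it is quasi-uniform and $\tau=\alpha$, or $n=2$, it is graded at the reentrant corners as in [4, 5], and $\tau=1$. In both cases $\tau>1/2$, and the elements meeting a fixed compact subset of $\Omega$ have diameter at least $ch$.

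Let $Y_h$ be the space of discontinuous piecewise polynomials of degree at most $k$, and let $Q_h$ be the $L_2$ projection onto $Y_h$. Pointwise statements about piecewise functions apply to their restrictions to each closed element. With the usual jumps and averages on the faces $F$,
$$a_h(y,z)=\sum_T\int_T\nabla y\cdot\nabla z-\sum_F\int_F\big(\{\!\{\nabla y\}\!\}\cdot[\![z]\!]+\{\!\{\nabla z\}\!\}\cdot[\![y]\!]\big)+\sum_F\frac\sigma{h_F}\int_F[\![y]\!]\cdot[\![z]\!],$$
where $\sigma$ is large enough for coercivity on $Y_h$. Define $\Delta_h:Y_h\to Y_h$ and $g_h\in Y_h$ by
$$(\Delta_hy,z)=-a_h(y,z),\qquad(g_h,z)=\sum_{F\subset\partial\Omega}\int_Fg\Big(\frac\sigma{h_F}z-\frac{\partial z}{\partial n}\Big)\qquad\text{for all }z\in Y_h.$$

For each $T$ choose a nonempty set $\mathcal N_T\subset T$ of *nodes*, and let $K_h=\{y\in Y_h:y|_T\le\psi\text{ on }\mathcal N_T\text{ for all }T\}$. The discrete solution is
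$$\bar y_h=\operatorname*{argmin}_{y\in K_h}J_h(y),\qquad J_h(y)=\tfrac12\big[\|y-y_d\|^2+\beta\|g_h+\Delta_hy\|^2\big], \tag{2.4}$$
and $\bar u_h=-(g_h+\Delta_h\bar y_h)$. In [5], $\mathcal N_T$ is the set of vertices of $T$.

### 2.3 Random Nodes

We allow the mesh and the nodes to be random, with mesh constants that are uniform over all outcomes. We say that the nodes are *well spread* if, for each $G\Subset\Omega$ and all small $h$,
$$\mathbb P(S\text{ contains no node})\le\exp(-c|S|/h^n)\qquad\text{for all Borel sets }S\subset G. \tag{2.5}$$
Here are two constructions.

**(P) Random points.** The mesh is fixed, and $\mathcal N_T=\{x_T\}$, where the $x_T$ are independent and uniform in $T$. In the basis of scaled monomials centered at $x_T$, the constraint bounds a single coefficient. So (2.4) has box constraints.

**(M) Random mesh.** Start from a quasi-uniform mesh with diameters at most $h/2$. Fix a Lipschitz function $0\le\varphi\le1$ that is supported in $[-1,1]^n$ and equals $1$ on $[-\frac34,\frac34]^n$. For a large constant $K$, put $\varphi_j(x)=\varphi(x/(Kh)-j)$, $j\in\mathbb Z^n$. Move each vertex $p$ to $p+\sum_j\varphi_j(p)\mathbf d_j$, where the sum is over those $j$ with $\operatorname{supp}\varphi_j\subset\Omega$ and the $\mathbf d_j$ are independent and uniform in $B_{2h}(0)$. The nodes are the vertices, exactly as in [5].

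In (M), the piecewise linear displacement vanishes on $\partial\Omega$ and has Lipschitz constant at most $C/K\le1/2$. Hence every outcome is a quasi-uniform triangulation of $\Omega$ with diameters at most $h$.

**Lemma 2.2.** *The nodes in (P) and (M) are well spread.*

*Proof.* For (P), the probability in (2.5) is $\prod_T(1-|S\cap T|/|T|)\le\exp(-|S|/h^n)$.

For (M), tile $\mathbb R^n$ by cubes of diameter $h$. Split the cubes into a bounded number of classes so that centers within one class are at least $5Kh$ apart in the maximum norm. Some class carries a fixed fraction of $|S|$. Let $z_i$ be the centers of its cubes that meet $S$, let $S_i$ be the corresponding parts of $S$, and let $j_i\in\mathbb Z^n$ be nearest to $z_i/(Kh)$. The functions $\varphi_{j_i}$ have disjoint supports.

Condition on all the $\mathbf d_j$ other than the $\mathbf d_{j_i}$. The mesh obtained by setting every $\mathbf d_{j_i}=0$ has a vertex $q_i$ within distance $h$ of $z_i$. Its original position is within $Ch$ of $z_i$, so $\varphi_{j_i}=1$ there if $K$ is large. Thus the actual mesh has the vertices $q_i+\mathbf d_{j_i}$, which are independent and uniform in $B_{2h}(q_i)\supset S_i$. The conditional probability of missing $S$ is at most $\prod_i(1-c|S_i|/h^n)$. ∎

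## 3 Some Technical Tools

Fix a subdomain $D\Subset\Omega$ and smooth open sets with
$$\mathscr A\cup\bar D\subset G_0\Subset G\Subset G_1\Subset G_2\Subset\Omega.$$
Choose $r_0\le1$ so that $20r_0$ is less than the distance from each set in this chain to the complement of the next. Let $\mathcal D=\{2^{-j}r_0:j\ge0\}$, and let $t_h$ be its element in $[h,2h)$. Sums over $t$ or $r$ run over $\mathcal D$ unless stated otherwise.

### 3.1 Mesh-Dependent Norms

For $S\subset\Omega$ set
$$|||v|||_S^2=\sum_{T\cap S\ne\emptyset}\Big(|v|_{H^1(T)}^2+\sum_{F\subset\partial T}\big(h_F\|\{\!\{\nabla v\}\!\}\|_{L_2(F)}^2+h_F^{-1}\|[\![v]\!]\|_{L_2(F)}^2\big)\Big),$$
and write $|||\cdot|||_h$ if $S=\Omega$. Then $\|v\|\le C|||v|||_h$ (cf. [2]), and
$$|a_h(v,z)|\le C|||v|||_S|||z|||_h\quad\text{if }z\text{ vanishes on the elements that miss }S. \tag{3.1}$$

### 3.2 The Operators $R_h$ and $E_h$

Let $\Pi_h$ be the Lagrange interpolation operator of degree $k$. Define $R_h\zeta\in Y_h$ by $a_h(\zeta-R_h\zeta,z)=0$ for all $z\in Y_h$. For $\zeta=\zeta_1+\zeta_0\in H^2(\Omega)+\mathring E$,
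$$h^{-\tau}|||\zeta-R_h\zeta|||_h+h^{-2\tau}\|\zeta-R_h\zeta\|+\gamma_h^{-1}\|\zeta-R_h\zeta\|_{L_\infty(\Omega)}\le C\big(\|\zeta_1\|_{H^2(\Omega)}+\|\Delta\zeta_0\|\big), \tag{3.2}$$
where $\gamma_h=|\ln h|^{1/2}h^\tau$ for $n=2$ and $\gamma_h=h^{\alpha-1/2}$ for $n=3$.

The first two bounds are standard (cf. [4, 5, 15]). The third follows by comparison with $\Pi_h\zeta$. One uses $\|v\|_{L_\infty}\le C|\ln h|^{1/2}|||v|||_h$ for $n=2$ (cf. [3, 5]), and $\|v\|_{L_\infty}\le Ch^{-1/2}\|v\|_{L_6}\le Ch^{-1/2}|||v|||_h$ for $n=3$ (cf. [15]), both for $v\in Y_h$.

Quasi-optimality and consistency also give
$$|||\zeta-R_h\zeta|||_h\le Ch^2|\zeta|_{H^3(\Omega)}\quad(k\ge2),\qquad\qquad g_h+\Delta_hR_h\bar y=Q_h\Delta\bar y. \tag{3.3}$$

For $v\in Y_h$ define $E_hv\in\mathring E$ by $\Delta E_hv=\Delta_hv$. Then $v=R_hE_hv$, and (3.2) yields
$$\|v-E_hv\|\le Ch^{2\tau}\|\Delta_hv\|,\qquad|||v|||_h+\|v\|_{L_\infty(\Omega)}\le C\|\Delta_hv\|. \tag{3.4}$$

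### 3.3 Interior Estimates

In this subsection $e=\zeta-R_h\zeta$ and $\eta=\zeta-\Pi_h\zeta$ with $\zeta\in H^2(\Omega)+\mathring E$. All balls lie in $G_2$.

**Lemma 3.1.** *For concentric balls with $r\ge2h$ and every $P\in\mathbb P_1$,*
$$|||e-P|||_{B_r}\le C\big(r^{-1}\|e-P\|_{L_2(B_{4r})}+r^{-1}\|\eta\|_{L_2(B_{4r})}+|||\eta|||_{B_{4r}}\big).$$

*Proof.* Let $x_0$ be the center and $z=e-\eta-P\in Y_h$. Let $b$ be the piecewise constant function with values $b_T=\min(1,\max(0,3-\operatorname{dist}(x_0,T)/r))$. Its values on neighboring elements differ by at most $h/r$. With $z_T=z\mathbb 1_T$, symmetry gives the localization identity
$$a_h(bz,bz)=a_h(z,b^2z)-\tfrac12\sum_{T,T'}(b_T-b_{T'})^2a_h(z_T,z_{T'}).$$
Only neighbors contribute to the sum, so inverse estimates bound it by $Cr^{-2}\|z\|^2_{L_2(B_{4r})}$. Galerkin orthogonality and $\Delta P=0$ give $a_h(z,b^2z)=-a_h(\eta,b^2z)$. The product rule for jumps gives
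$$|||b^2z|||_h\le C\big(|||bz|||_h+r^{-1}\|z\|_{L_2(B_{4r})}\big).$$
Coercivity and (3.1) now imply $|||bz|||_h\le C(r^{-1}\|z\|_{L_2(B_{4r})}+|||\eta|||_{B_{4r}})$. Finally, $|||z|||_{B_r}\le|||bz|||_h$. ∎

Fix a radial $\phi\in C_c^\infty(B_1(0))$ with $\phi\ge0$, $\phi(0)>0$ and $\int\phi=1$. Set
$$\phi_t=t^{-n}\phi(\cdot/t),\qquad M_te=\phi_t*e,\qquad\Theta(x,r)=r^{-n/2}\min_{P\in\mathbb P_1}|||e-P|||_{B_r(x)}.$$

**Lemma 3.2.** *For $t,r\ge h$ and $m=0,1,2$,*
$$|\nabla^m(M_{t/2}e-M_te)(x)|\le C(h/t)^kt^{1-m}\,\Theta(x,t), \tag{3.5}$$
$$\|e-M_te\|_{L_2(B_r(x))}\le Ct(r+2t)^{n/2}\,\Theta(x,r+2t), \tag{3.6}$$
$$\min_{P\in\mathbb P_1}\|e-P\|_{L_2(B_r(x))}\le Cr^{1+n/2}\,\Theta(x,2r), \tag{3.7}$$
$$\|M_te\|_{H^2(G)}\le C\big(t^{-1}|||e|||_{G_1}+\|e\|_{L_2(G_1)}\big)\qquad(t\le r_0), \tag{3.8}$$
$$|e(x)-M_te(x)|\le C\big(h\,\Theta(x,2t)+\|\eta\|_{L_\infty(T)}\big)\qquad(x\in T,\ t\le2h). \tag{3.9}$$

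*Proof.* The function $\phi_{1/2}-\phi$ is radial and has mean zero. By Newton's theorem it equals $-\Delta\Phi$ for some $\Phi\in C_c^\infty(B_1(0))$. Let $\Phi_t=t^{2-n}\Phi(\cdot/t)$ and $\Psi=(\partial^\gamma\Phi_t)(x-\cdot)$ with $|\gamma|=m$. Integration by parts and Galerkin orthogonality give, for all $P\in\mathbb P_1$,
$$\partial^\gamma(M_{t/2}e-M_te)(x)=-(e,\Delta\Psi)=a_h(e-P,\Psi-\Pi_h\Psi).$$
Since $|||\Psi-\Pi_h\Psi|||_h\le Ch^kt^{1-k-m-n/2}$, estimate (3.5) follows from (3.1).

Next, apply nodal averaging to $R_h\zeta$ (cf. [2, 15]). This splits $e-P=\tilde e+d$, where $\tilde e\in H^1$ and
$$\|d\|_{L_2(S)}+h|\tilde e|_{H^1(S)}\le Ch\,|||e-P|||_{S+B_h(0)}$$
for the open sets $S$ that occur. As $M_tP=P$, estimates (3.6)–(3.8) follow from the usual mollifier and Poincaré inequalities for $\tilde e$ and the $L_2$ bound for $d$.

For (3.9), take the minimizer $P$ in $\Theta(x,2t)$ and adjust its constant term so that $M_t(e-P)(x)=0$. The same splitting gives $\|e-P\|_{L_2(B_t(x))}\le Ct^{1+n/2}\Theta(x,2t)$. Now apply an inverse estimate to the polynomial $e-\eta-P$ on $T$. ∎

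**Theorem 3.3.** *Let $R\ge2h$ and $B_{6R}(x_0)\subset G_2$. Set*
$$\varepsilon=\max_{T\cap B_{5R}(x_0)\ne\emptyset}\big(\|\nabla\eta\|_{L_\infty(T)}+h^{-1}\|\eta\|_{L_\infty(T)}\big),\qquad\Lambda=R^{-1-n/2}\min_{P\in\mathbb P_1}\|e-P\|_{L_2(B_{4R}(x_0))}.$$
*Then*
$$|e(x_0)-M_{R/2}e(x_0)|\le\begin{cases}Ch\big(\varepsilon+(h/R)^{1/2}\Lambda\big),&k\ge2,\\ Ch\big(\varepsilon\ln(R/h)+\Lambda\big),&k=1.\end{cases}$$

*Proof.* Put $\varpi(r)=\varepsilon+(r/R)^{1/2}\Lambda$. We claim that
$$\Theta(x_0,r)\le C\varpi(r)\qquad\text{for }h\le r\le R. \tag{3.10}$$
Lemma 3.1 with radius $R$ proves this for $r\ge R/12$, and for all $r$ if $\varpi\equiv0$. Otherwise, let $\vartheta\in(0,1)$ and $L\ge2/\vartheta$ be constants to be chosen. Let $\Gamma<\infty$ be the supremum of $\Theta(x_0,r)/\varpi(r)$ over $\min(Lh,R)\le r\le R$.

Suppose $Lh\le r\le R/12$. Choose $t_*=2^{-J}R\in(\vartheta r/2,\vartheta r]$, so that $t_*\ge h$. For $x\in B_{4r}(x_0)$ and $t=2^{-j}R\in[2t_*,R/2]$ we have $B_t(x)\subset B_{t+4r}(x_0)$ and $t+4r\le\min(R,5t/\vartheta)$. Hence
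$$\Theta(x,t)\le C_\vartheta\Gamma\,(t/r)\varpi(r).$$
Also $|\nabla^2M_{R/2}e(x)|\le C\Lambda/R$. Summing (3.5) with $m=2$ over these $t$, we find
$$r|\nabla^2M_{t_*}e(x)|\le\big(C+C_\vartheta L^{-1}\Gamma\big)\varpi(r).$$

Apply Lemma 3.1 with $P$ the linear Taylor polynomial of $M_{t_*}e$ at $x_0$, and use (3.6) for $e-M_{t_*}e$. The result is
$$\Theta(x_0,r)\le C\varepsilon+C\vartheta\,\Theta(x_0,6r)+Cr\sup_{B_{4r}(x_0)}|\nabla^2M_{t_*}e|\le\big(C+(C\vartheta+C_\vartheta L^{-1})\Gamma\big)\varpi(r).$$
Choose first $\vartheta$ and then $L$ so that $C\vartheta+C_\vartheta L^{-1}\le1/2$. Then $\Gamma\le C$. Smaller radii $r\ge h$ are comparable to $\min(Lh,R)$, so (3.10) holds.

Finally, telescope from the scale $R/2$ down to a scale in $[h,2h)$. By (3.5), (3.9) and (3.10), the quantity to be estimated is at most $Ch\sum(h/t)^{k-1}\varpi(t)$, summed over $t=2^{-j}R\in[h,R/2]$. This gives both bounds. ∎

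### 3.4 Local Suprema

For a function $z$, extended by zero to $\mathbb R^n$, and a measure $\mu'\ge0$, define
$$z^{\sharp t}(x)=\sup_{B_t(x)}|z|,\qquad\|z\|_{[t]}=\|z^{\sharp t}\|_{L_2(\mathbb R^n)},\qquad m_t(\mu')=t^{-n}\|\mu'(B_t(\cdot))\|_{L_2(\mathbb R^n)}.$$
We write $m_t=m_t(\mu)$. Fubini's theorem shows that $\|z\|_{[r]}\le C(r/t)^{n/2}\|z\|_{[t]}$ for $r\ge t$. It also shows, for $h\le t\le r_0$, that a bound $|z(x)|\le t^{-n/2}|||v|||_{B_{16t}(x)}$ on $G$ implies $\|z\mathbb 1_G\|_{[t]}\le C|||v|||_{G_1}$. The same holds with Sobolev seminorms.

For $t\le1$, the smooth *majorant* $W=\phi_t*z^{\sharp t}$ satisfies
$$|z|\le W,\qquad\|W\|_{H^2(\mathbb R^n)}\le Ct^{-2}\|z\|_{[t]},\qquad\int W\,d\mu'\le C\,m_t(\mu')\|z\|_{[t]}. \tag{3.11}$$
Applied to $z^{\sharp t}$, this also gives $\int z^{\sharp t}d\mu\le Cm_t\|z\|_{[t]}$.

### 3.5 A Modulus of Smoothness

Let $\chi_1\in C_c^\infty(\Omega)$ equal $1$ on $G_2$. Put $U=\chi_1\bar y$ and $V=\chi_1w$, which belong to $H^{3+s}(\mathbb R^n)$. Decompose $U=\sum_tU_t$, where $U_t$ contains the frequencies $1/t<|\xi|\le2/t$ for $t<r_0$, and $U_{r_0}$ contains $|\xi|\le2/r_0$. Decompose $V$ in the same way. The Sobolev inequality on balls of radius $t$ gives
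$$\|\nabla^mU_t\|_{[t]}\le C_mt^{-m}\|U_t\|_{L_2},\qquad\|\nabla^mV_t\|_{[t]}\le C_mt^{-m}\|V_t\|_{L_2}. \tag{3.12}$$

Let $a_t=t^{-3}(\|U_t\|_{L_2}+\|V_t\|_{L_2})+t\,m_t$. Since $\mu\ge0$, the number $m_t$ is bounded by a multiple of the $L_2$ norm of the convolution of $\mu$ with a Gaussian of width $t$. Plancherel's theorem and $\mu\in H^{s-1}$ therefore give $\sum_tt^{-2s}a_t^2<\infty$. Fix $\theta\in(s,1/2)$ and define
$$\omega(r)^2=r^{2\theta}+\sum_t\min(1,r/t)^{2\theta}a_t^2 .$$
Then $\omega$ is increasing, $\omega(r)\to0$ as $r\to0$, and for $0<r\le t\le r_0$,
$$r^\theta\le\omega(r)\le Cr^s,\qquad\omega(t)\le(t/r)^\theta\omega(r),\qquad\sum_{t'\le r}a_{t'}^2\le\omega(r)^2. \tag{3.13}$$

### 3.6 The Gap Near the Active Set

**Lemma 3.4.** *For $\mu$-almost every $x$ there are $\lambda(x)\ge0$, a unit vector $\nu(x)$ and numbers $\rho_r(x)\to0$ as $r\to0$, such that*
$$\big|w(z)-\lambda(x)\big((z-x)\cdot\nu(x)\big)^2\big|\le r^2\rho_r(x)\qquad\text{for }z\in B_r(x),\ r\in\mathcal D.$$
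*Moreover, $\int\lambda\,d\mu\le C$ and $\int\rho_r\,d\mu\le C\omega(r)^2$.*

*Proof.* Let $q_t=\sum_{m=0}^3t^{m-2}(\nabla^mV_t)^{\sharp t}$. By (3.11) and (3.12), $\int q_t\,d\mu\le Ca_t^2$. Thus $\sum_tq_t(x)<\infty$ almost everywhere. At such $x$, the quadratic Taylor polynomials of the $V_t$ sum to a polynomial $P_x$, whose Hessian $A(x)$ satisfies $\int|A|\,d\mu\le C$.

Use Taylor's theorem for $t\ge r$ and the triangle inequality for $t<r$. We obtain $|V-P_x|\le r^2\rho_r(x)$ on $B_r(x)$, where
$$\rho_r=C\sum_{t\ge r}(r/t)q_t+C\sum_{t<r}q_t+r^{-2}\sum_{t<r}V_t^{\sharp r}.$$
The first two sums tend to zero almost everywhere, and their integrals are at most $C\omega(r)^2$. For the third,
$$r^{-2}\int V_t^{\sharp r}d\mu\le Cr^{-2}m_r(r/t)^{n/2}\|V_t\|_{L_2}\le C(t/r)^{3-n/2}a_ta_r .$$
The sum of these bounds over $t<r$ is at most $C\omega(r)^2$, and it is summable over $r$. Hence the third sum also tends to zero almost everywhere. Since $w\ge0=w(x)$, it follows that $P_x(z)=\frac12(z-x)^TA(x)(z-x)$ with $A(x)\ge0$.

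It remains to show that the set $Z$ where $\operatorname{rank}A\ge2$ is $\mu$-null. For $x\in Z$ we have $(z-x)^TA(x)(z-x)=o(|z-x|^2)$ as $z\to x$ within $\mathscr A$. If $n=2$, then $x$ is isolated in $\mathscr A$, so $Z$ is countable. If $n=3$, there are a unit vector $a$ from a fixed countable dense set and $j\in\mathbb N$ such that
$$|z-x|\le2|a\cdot(z-x)|\qquad\text{for }z\in\mathscr A\cap B_{1/j}(x).$$
The points of $Z$ with the same $a$ and $j$ lie locally on a Lipschitz graph over a line. So $Z$ is covered by countably many bounded Lipschitz curves.

If $\Gamma$ is a point ($n=2$) or such a curve ($n=3$), then $\|\mathbb 1_\Gamma\|_{[t]}\le Ct$. By (3.11), $\mu(\Gamma)\le Ct\,m_t\to0$. ∎

## 4 An Abstract Error Estimate

We set
$$X=\|\Delta_h(\bar y_h-R_h\bar y)\|,\qquad\Xi=\begin{cases}h\omega(h)+h^{2\tau},&k\ge2,\\ h|\ln h|^{1/2},&k=1.\end{cases}$$
In both cases $h\omega(h)+h^{2\tau}\le C\Xi$. The first two lemmas enclose discontinuous functions between $H^2$ functions.

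**Lemma 4.1.** *For each $v\in Y_h$ there are $v^\pm\in H^2(G)$ such that $v^-\le v\le v^+$ on $G$ and*
$$\|v^\pm\|_{H^2(G)}\le C\|\Delta_hv\|,\qquad\Big|\int(E_hv-v^\pm)\,d\mu\Big|\le C\Xi\|\Delta_hv\|.$$

*Proof.* We may assume $\|\Delta_hv\|=1$. Let $\zeta=E_hv$ and $e=\zeta-v=\zeta-R_h\zeta$. Interior regularity gives $\|\zeta\|_{H^2(G_2)}\le C$, and $\|e\|\le Ch^{2\tau}\le Ch$. Lemma 3.1 on balls of radius $r_0$ yields $|||e|||_{G_1}\le Ch$.

By (3.9) and interpolation estimates, $z=(e-M_{t_h}e)\mathbb 1_G$ satisfies $\|z\|_{[t_h]}\le Ch^2$. Its majorant $W$ has $\|W\|_{H^2}\le C$ and $\int W\,d\mu\le Ch\omega(h)$. Put $v^\pm=\zeta-M_{t_h}e\pm W$. These functions enclose $v$, and (3.8) gives the $H^2$ bound. Finally, by (3.5), (3.11) and (3.13),
$$\int|M_{t_h}e|\,d\mu\le\int|M_{r_0}e|\,d\mu+C\sum_{t>t_h}(h/t)^k\,t\,m_t\,|||e|||_{G_1}\le Ch^{2\tau}+Ch\omega(h).\qquad∎$$

**Lemma 4.2.** *There are $e^\pm\in H^2(G)$ such that $e^-\le\bar y-R_h\bar y\le e^+$ on $G$ and*
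$$\|e^\pm\|_{H^2(G)}\le C\Xi,\qquad\int(e^+-e^-)\,d\mu\le C\Xi^2 .$$

*Proof.* If $k=1$, apply Theorem 3.3 to $\zeta=\bar y$ with $R=2r_0$. By (2.2) and (3.2), $\varepsilon+\Lambda\le Ch$. We can take $e^\pm=M_{r_0}(\bar y-R_h\bar y)\pm Ch^2|\ln h|$.

Let $k\ge2$. Put $\zeta_t=U_t$ for $t>t_h$ and $\zeta_{t_h}=\sum_{t\le t_h}U_t$, so that $|\zeta_t|_{H^3}\le C\omega(t)$. By (3.3), the function $e_t=\zeta_t-R_h\zeta_t$ satisfies $|||e_t|||_h\le Ch^2\omega(t)$.

Apply Theorem 3.3 to $\zeta_t$ at $x\in G$ with $R=2t$. By (3.7), $\Lambda\le Ct^{-n/2}|||e_t|||_{B_{16t}(x)}$. Interpolation estimates give
$$\varepsilon\le Ch^2\sup_{B_{11t}(x)}|\nabla^3U_t|\quad(t>t_h),\qquad\varepsilon\le Ch^{2-n/2}|\zeta_t|_{H^3(B_{11t}(x))}\quad(t=t_h).$$
Together with (3.12), these bounds imply $\|(e_t-M_te_t)\mathbb 1_G\|_{[t]}\le Ch^3\omega(t)$. Let $W_t$ be the corresponding majorant. By (3.8) and (3.11),
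$$\|M_te_t\|_{H^2(G)}+\|W_t\|_{H^2(G)}\le Ch^2t^{-1}\omega(t),\qquad\int W_t\,d\mu\le Ch^3t^{-1}\omega(t)^2 .$$
By (3.13) and $2\theta<1$, the sums of these bounds over $t\ge t_h$ are at most $Ch\omega(h)$ and $Ch^2\omega(h)^2$.

The remaining error is $e_*=(\bar y-U)-R_h(\bar y-U)$, and $\|e_*\|\le Ch^{2\tau}$. Hence $\|M_{r_0}e_*\|_{H^2(G)}\le Ch^{2\tau}$. Since $\bar y-U$ vanishes on $G_2$, Theorem 3.3 applies with $\varepsilon=0$ and $R=2r_0$. It gives $|e_*-M_{r_0}e_*|\le Ch^{3/2+2\tau}$ on $G$. Because $h^{3/2+2\tau}\le h^3+h^{4\tau}\le C\Xi^2$, we can take
$$e^\pm=M_{r_0}e_*\pm Ch^{3/2+2\tau}+\sum_{t\ge t_h}(M_te_t\pm W_t).\qquad∎$$

The pollution from corners and edges is thus contained, up to a negligible term, in a smooth function common to $e^+$ and $e^-$. This is why it contributes $h^{2\tau}$ below, rather than $h^\tau$.

**Theorem 4.3.** *There is $f\in H^2(G)$, with $f\le w$ at the nodes in $G$ and $\|f\|_{H^2(G)}\le C(X+\Xi)$, such that*
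$$\frac\beta4X^2\le\int(f-\varphi)\,d\mu+C\big(\|\varphi\|^2_{H^2(\Omega)}+\Xi^2\big) \tag{4.1}$$
*for every $\varphi\in H^2(\Omega)$ that is supported in $G_0$ and satisfies $\varphi\le w$ at the nodes.*

*Proof.* Let $e=\bar y-R_h\bar y$, $\bar v=\bar y_h-R_h\bar y$ and $f=\bar v^--e^+$. At a node, feasibility means $\bar v\le w+e$. So $f$ has the first two properties.

We now construct a competitor. Let $\chi_0\in C_c^\infty(G)$ equal $1$ on $G_0$, and put
$$\Phi=\chi_0e^-+\varphi,\qquad v=\Pi_h\Phi-z_h,\qquad z_h|_T=\|\Phi-\Pi_h\Phi\|_{L_\infty(T)}.$$
Then $\Phi-2z_h\le v\le\Phi$. With $N=\|\varphi\|_{H^2(\Omega)}+\Xi$, we have $\|z_h\|_{[t_h]}\le C\|z_h\|\le Ch^2N$. Consistency, (3.1) and inverse estimates give
$$\|\Delta_hv\|\le\|\Delta\Phi\|+Ch^{-1}|||\Phi-\Pi_h\Phi|||_h+Ch^{-2}\|z_h\|\le CN.$$

At the nodes in $G_0$, we have $R_h\bar y+v\le\bar y+\varphi\le\psi$. On $\bar\Omega\setminus G_0$, we have $w\ge c$ and $R_h\bar y+v\le\bar y+C(\gamma_h+\Xi)$. Hence $R_h\bar y+v\in K_h$ for small $h$.

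For any $z\in Y_h$, relation (3.3) and (2.1) with the test function $E_hz$ show that
$$J_h(R_h\bar y+z)-J_h(R_h\bar y)=\tfrac12\|z\|^2+\tfrac\beta2\|\Delta_hz\|^2-\int E_hz\,d\mu-(e,z)+(\bar y-y_d,z-E_hz).$$
By (3.2) and (3.4), the last two terms are bounded by $Ch^{2\tau}\|\Delta_hz\|$. Comparing $z=\bar v$ with $z=v$, we obtain
$$\tfrac\beta2X^2\le\int E_h\bar v\,d\mu-\int E_hv\,d\mu+C\Xi X+CN^2 .$$
Lemma 4.1, the inequality $v^+\ge\Phi-2z_h$ and (3.11) give
$$\int E_h\bar v\,d\mu\le\int(f+e^+)\,d\mu+C\Xi X,\qquad\int E_hv\,d\mu\ge\int(\varphi+e^-)\,d\mu-C\Xi N.$$
Now (4.1) follows from Lemma 4.2 and Young's inequality. ∎

## 5 Concrete Error Estimates

We estimate the quantity
$$\begin{aligned}\mathcal E_h={}&\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|+|||\bar y-\bar y_h|||_D+\|\bar y-\bar y_h\|_{L_\infty(D)}\\&+|||R_h\bar y-\bar y_h|||_h+\|R_h\bar y-\bar y_h\|_{L_\infty(\Omega)}.\end{aligned}$$
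The global energy and maximum norm errors of $\bar y_h$ exceed those of $R_h\bar y$, given in (3.2), by at most $\mathcal E_h$.

**Lemma 5.1.** *We have $X\le\|\bar u-\bar u_h\|$ and $\mathcal E_h\le C(X+\Xi)$.*

*Proof.* By (3.3), $X=\|Q_h\bar u-\bar u_h\|$, which gives the first claim. By (3.4), it remains to bound $\bar y-R_h\bar y$ and $\bar u-Q_h\bar u$. The three norms of $\bar y-R_h\bar y$ are at most $C\Xi$, by (3.2), by Lemma 3.1 with (2.2), and by Lemma 4.2, respectively.

For the control, (2.1) and (2.2) show that $(1-\chi_1)\bar u\in\mathring E$. Hence
$$\bar u+\Delta U=(1-\chi_1)\bar u+2\nabla\chi_1\cdot\nabla\bar y+\bar y\Delta\chi_1\in H^{1+\alpha}(\Omega).$$
The projection error of this function is $O(h^{3/2})$. Moreover,
$$\|\Delta U-Q_h\Delta U\|\le Ch\Big|\sum_{t\le t_h}U_t\Big|_{H^3}+Ch^2\sum_{t>t_h}|U_t|_{H^4}\le Ch\omega(h).\qquad∎$$

In view of Theorem 4.3, we must bound $\int f\,d\mu$ from the values of $f$ at the nodes. Let $\delta\in\mathcal D$ and $\kappa\in(0,1]$, with $\kappa r_0\ge5h$.

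Let $\Sigma_r(x)\subset B_r(x)$ be a box centered at $x$, with one side of length $\kappa r$ in the direction $\nu(x)$ and the other sides of length $r$. We choose its axes measurably in $x$. It splits into $2^n$ congruent open sub-boxes with the common corner $x$.

Let $Z_r$ be the set of $x$ for which $r$ is the least element of $\mathcal D\cap[\delta,r_0]$ such that every sub-box of $\Sigma_r(x)$ contains a node. If $\kappa r\ge5h$, every sub-box contains a whole element. So the sets $Z_r$ partition $\mathscr A$ up to a $\mu$-null set. Define
$$T_1=\sum_{r\ge\delta}r^2m_r(\mu|_{Z_r}),\qquad T_2=\sum_{r\ge\delta}\int_{Z_r}\sup_{\Sigma_r(x)}w\;d\mu(x).$$

**Lemma 5.2.** *The function $f$ of Theorem 4.3 satisfies*
$$\int f\,d\mu\le CT_1(X+\Xi)+T_2, \tag{5.1}$$
*and consequently*
$$\mathcal E_h^2\le C(T_1^2+T_2+\Xi^2). \tag{5.2}$$
*If the nodes are well spread and $\kappa\delta^n\ge h^n$, then, with $r_j=2^j\delta\le r_0$ and $p_j=C\exp(-c2^{jn})$,*
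$$(\mathbb ET_1^2)^{1/2}\le\sum_{j\ge0}p_j^{1/2}r_j^2m_{r_j},\qquad\mathbb ET_2\le\sum_{j\ge0}p_j\int\sup_{\Sigma_{r_j}(x)}w\;d\mu(x). \tag{5.3}$$
*The constants do not depend on $\delta$ or $\kappa$.*

*Proof.* Let $x\in Z_r$ and choose a node $x_i$ in each sub-box. No linear functional is positive on all the vectors $x_i-x$, because there is one in each orthant. So $x$ lies in the convex hull of the $x_i$.

On $B_r(x)$, the function $f$ is uniformly within $Cr^{2-n/2}|f|_{H^2(B_r(x))}$ of an affine function. Therefore
$$f(x)\le\sup_{\Sigma_r(x)}w+Cr^{2-n/2}|f|_{H^2(B_r(x))}.$$
Integrating over $Z_r$ with the help of (3.11) and summing over $r$ gives (5.1). Then (5.2) follows from (4.1) with $\varphi=0$ and Lemma 5.1.

If $j\ge1$ and $x\in Z_{r_j}$, some sub-box of $\Sigma_{r_{j-1}}(x)$ has no node. Its volume is $\kappa(2^{j-2}\delta)^n$, so (2.5) gives $\mathbb P(x\in Z_{r_j})\le p_j$. This bound is trivial for $j=0$. It proves the estimate for $T_2$. Since $\mu(B\cap Z_r)^2\le\mu(B)\mu(B\cap Z_r)$ for each ball $B$, it also gives
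$$\mathbb E\,m_{r_j}(\mu|_{Z_{r_j}})^2\le p_jm_{r_j}^2 .$$
Minkowski's inequality completes the proof. ∎

By Lemma 3.4 and the definition of $\omega$, the quantities in these sums satisfy
$$r^2m_r\le r\omega(r),\qquad\int\sup_{\Sigma_r(x)}w\;d\mu(x)\le Cr^2\Big(\kappa^2\int\lambda\,d\mu+\omega(r)^2\Big). \tag{5.4}$$

**Theorem 5.3.** *Assume (1.2), and let the meshes and nodes be as in Section 2.2. Then $\mathcal E_h\le Ch$ if $k\ge2$, and $\mathcal E_h\le Ch|\ln h|^{1/2}$ if $k=1$.*

*Proof.* Take $\kappa=1$ and $\delta\in[5h,10h)$. Only $Z_\delta$ is nonempty, so (5.2) and (5.4) give
$$\mathcal E_h^2\le C\Big(h^2\int\lambda\,d\mu+\Xi^2\Big). \tag{5.5}$$
The claim follows because $\omega$ is bounded and $2\tau>1$. ∎

**Theorem 5.4.** *Assume (1.2) and $k\ge2$. Let the meshes be as in Section 2.2 and let the nodes be well spread, as in (P) or (M). Then*
$$(\mathbb E\,\mathcal E_h^2)^{1/2}=o(h). \tag{5.6}$$
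*If, in addition, (2.3) holds for some $s\in(0,1/2)$, then*
$$(\mathbb E\,\mathcal E_h^2)^{1/2}\le C\big(h^{\frac{n(1+s)}{n+s}}+h^{2\tau}\big). \tag{5.7}$$

*Proof.* Let $\delta\in\mathcal D$ satisfy $\delta\ge h$ and $5\delta^n\le r_0h^{n-1}$. Take $\kappa=(h/\delta)^n$, so that $\kappa r_0\ge5h$. By (3.13), $r_j\omega(r_j)\le4^j\delta\omega(\delta)$. Since the $p_j$ decay faster than geometrically, (5.2)–(5.4) give
$$(\mathbb E\,\mathcal E_h^2)^{1/2}\le C\big(\delta\omega(\delta)+h^n\delta^{1-n}+h^{2\tau}\big), \tag{5.8}$$
with $C$ independent of $\delta$.

For a fixed $L\ge1$, choose $\delta\in[Lh,2Lh)$. Since $\omega(\delta)\to0$ and $2\tau>1$, we obtain
$$\limsup_{h\to0}h^{-1}(\mathbb E\,\mathcal E_h^2)^{1/2}\le CL^{1-n}.$$
Letting $L\to\infty$ proves (5.6).

For (5.7), choose $\delta$ comparable to $h^{n/(n+s)}$. This is admissible because $n^2/(n+s)>n-1$. As $\omega(\delta)\le C\delta^s$, the first two terms in (5.8) are both $O(h^{n(1+s)/(n+s)})$. ∎

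### Improved Error Estimates

In two situations no randomness is needed and the sampling of the constraint costs nothing.

**Theorem 5.5.** *Assume (1.2), (2.3) and $k\ge2$, and let the meshes be as in Section 2.2. Suppose that one of the following holds:*

*(i) $\mathcal N_T=T$ for all $T$;*

*(ii) the nodes are arbitrary, and $w(z)=o(|z-x|^2)$ as $z\to x$ for $\mu$-almost every $x$.*

*Then $\mathcal E_h\le C(h^{1+s}+h^{2\tau})$.*

*Proof.* In case (i) we have $f\le0$ on $\mathscr A$, so (4.1) with $\varphi=0$ gives $X\le C\Xi$, and Lemma 5.1 applies. In case (ii) we have $\lambda=0$, and (5.5) applies. ∎

In case (i), the discrete problem no longer has box constraints. Condition (ii) follows from [5, (4.18)]. Theorem 5.5 thus extends the $O(h^{3/2-\epsilon})$ estimate of [5] for the control to irregular active sets satisfying (ii) and to three dimensions. On ungraded meshes it holds with the additional term $h^{2\alpha}$.

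## 6 Lower Bounds

Let $\Omega=(-1,2)^n$, $\beta=1$, $g=0$ and $x=(x',x_n)$. Put $Q=[-\frac12,\frac12]^{n-1}$. Choose smooth nonnegative functions $b$, $\varrho$ and $\chi$ as follows:

- $b(x')$ vanishes exactly on $Q$;
- $\varrho(x')$ is supported in the interior of $Q$, and $\int\varrho=1$;
- $\chi(x_n)$ is supported in $(-1,1)$ and equals $1$ near $0$.

Define
$$\psi=x_n^2+b(x'),\qquad\bar y=-\tfrac1{12}\varrho(x')\chi(x_n)|x_n|^3,\qquad\int z\,d\mu=\int z(x',0)\varrho(x')\,dx'.$$
Then $\Delta^2\bar y+\mu\in L_\infty(\Omega)$. With $y_d=\bar y+\Delta^2\bar y+\mu$, relation (2.1) holds, so $\bar y$ is the optimal state. We have
$$w\ge x_n^2\quad\text{in }\Omega,\qquad w\le x_n^2+C|x_n|^3\quad\text{for }x'\in Q.$$
Condition (2.3) holds for every $s<1/2$, and $\tau=1$. For $k\ge2$ we may therefore assume $\Xi\le Ch^{7/5}$.

**Theorem 6.1.** *Consider these data and let $k\ge2$.*

*(i) Divide $\Omega$ into $N^n$ equal cubes, where $3\nmid N$, and triangulate them without new vertices. If the nodes are the vertices, then $\|\bar u-\bar u_h\|\ge ch$.*

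*(ii) For the rule (P) on quasi-uniform meshes, $(\mathbb E\|\bar u-\bar u_h\|^2)^{1/2}\ge ch^{3n/(2n+1)}$.*

*Proof.* By Lemma 5.1, it suffices to bound $X$ from below.

(i) The vertices lie on the planes $x_n\in a(1+3\mathbb Z)$, where $a=\pm1/N$. For $\gamma\in(0,1]$, let $\ell(x_n)=(1+\gamma)a^2-\gamma ax_n$. At the vertices,
$$x_n^2-\ell(x_n)=(x_n-a)\big(x_n+(1+\gamma)a\big)\ge0 .$$
Let $\varphi$ be the product of $\ell$ and a fixed cutoff with values in $[0,1]$, supported in $G_0$ and equal to $1$ on $\mathscr A$. Then $\varphi$ is admissible in (4.1), and $\|\varphi\|_{H^2}^2\le C(\gamma^2a^2+a^4)$. For a small fixed $\gamma$, we obtain
$$\int f(x',0)\varrho\,dx'\ge(1+\gamma/2)a^2-o(h^2).$$

The plane $x_n=a$ is a union of faces. Over $\operatorname{supp}\varrho$, the piecewise linear interpolant of $f$ on this plane is at most $a^2+Ch^3$. It differs from $f$ there by at most $Ch^{3/2}|f|_{H^2(G)}$ in $L_2$. Since $\|f\|_{H^2(G)}\le Ch$ by Theorem 5.3,
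$$\int f(x',a)\varrho\,dx'\le a^2+o(h^2).$$
Subtract the two estimates and apply the trace inequality to $\partial f/\partial x_n$. This gives $ch^2\le C|a|\,\|f\|_{H^2(G)}\le Ch(X+\Xi)$, so $X\ge ch$.

(ii) Put $\delta_0=h^{2n/(2n+1)}$ and $\epsilon=\delta_0^{3/2}$. Then $\delta_0^{n-1}\epsilon=h^n$ and $\Xi=o(\epsilon)$. Choose about $\delta_0^{1-n}$ disjoint balls $B_{\delta_0}(z_i)$, centered on $\{x_n=0\}$, on which $\varrho\ge c$.

Call $i$ *empty* if $B_{\delta_0}(z_i)\cap\{|x_n|\le\gamma_0\epsilon\}$ contains no node. The expected number of nodes in this set is at most $C\gamma_0$. For a small fixed $\gamma_0$, each $i$ is therefore empty with probability at least $1/2$. If $\gamma\max\phi\le\gamma_0^2$, the function
$$\varphi=\gamma\epsilon^2\sum_{i\text{ empty}}\phi\big((\cdot-z_i)/\delta_0\big)$$
is admissible in (4.1). It satisfies
$$\mathbb E\int\varphi\,d\mu\ge c\gamma\epsilon^2,\qquad\|\varphi\|_{H^2}^2\le C\gamma^2\epsilon^4\delta_0^{-3}=C\gamma^2\epsilon^2 .$$
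Fixing $\gamma$ small, we conclude that $\mathbb E\int f\,d\mu\ge c_1\epsilon^2$ for some $c_1>0$.

Now apply (5.1) and (5.3) with $\delta\in[L\delta_0,2L\delta_0)$ and $\kappa=(h/\delta)^n$. In this example $\nu$ is the $x_n$-direction and $m_r\le Cr^{-1/2}$. We may take $r_0<\operatorname{dist}(\operatorname{supp}\varrho,\partial Q)$, and then $\sup_{\Sigma_r(x)}w\le C\kappa^2r^2$ for $x\in\operatorname{supp}\mu$. Therefore
$$c_1\epsilon^2\le CL^{3/2}\epsilon\big((\mathbb EX^2)^{1/2}+\Xi\big)+CL^{2-2n}\epsilon^2,$$
with $C$ independent of $L$. A large fixed $L$ gives $(\mathbb EX^2)^{1/2}\ge c\epsilon$. ∎

Part (i) shows that (5.6) fails without some condition on the nodes. The exponent in part (ii) is the limit of the first exponent in (5.7) as $s\to1/2$.

## 7 Concluding Remarks

For $k\ge2$, the first order barrier of the SIP method comes from the placement of the constraints. Random placement removes it, in mean square, for arbitrary active sets on Lipschitz polygons and polyhedra. It needs no mesh grading and preserves the box constraints.

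Since $|M_{R/2}e(x_0)|\le CR^{-n/2}\|e\|_{L_2(B_R(x_0))}$, Theorem 3.3 also supplies an interior maximum norm estimate in three dimensions of the kind asked for in [5].

The algebraic rate (5.7) requires (2.3) with $s>0$; under (1.2) alone we prove only (5.6). We claim nothing beyond first order for $k=1$. The global energy and maximum norm errors of the state still contain the corresponding errors of $R_h\bar y$. It would be useful to find an explicit deterministic rule with one node per element that attains (5.7).
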